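\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\tG}{\tilde G}

\begin{document}

\title{Statistical diagonalization of Wigner's band Hamiltonian:\\ ergodic eigenvectors and diffusion in the energy shell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $H_0+W$, where $H_0$ is diagonal with a smooth density of order $L$ levels per unit energy, and $W$ is a complex Gaussian band matrix of half-width $b$ and unit spectral variance. Casati, Chirikov, Guarneri and Izrailev predicted that at strong coupling, $L\gg b$, individual eigenvectors fill the energy shell as long as $L\ll b^2$. We prove this for $b\ll L\le b^2/(\log b)^{32}$: all but a vanishing fraction of the eigenvectors are delocalized over the shell and are thermal for any given bounded observable. In the same range we show that, on the time scale $L^2/b^2$, the coarse-grained mean transition probabilities converge to those of an explicit diffusion. Longer time averages thermalize for most bare initial states. The proof treats the turning points of the shell as an almost arbitrary boundary condition, and shows that the interior is insensitive to it.
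\end{abstract}

\maketitle

\section{Introduction}

Suppose that an interaction $W$ couples each level of a Hamiltonian $H_0$ only to its neighbours in energy. Does a single eigenvector of $H_0+W$ spread over all the levels that are energetically open to it? Wigner introduced this model in 1955, with an increasing diagonal $H_0$ and a random band matrix $W$, and computed the mean squared overlaps, or strength function \cite{Wigner}. Deutsch based his explanation of thermalization on it \cite{Deutsch}. Ithier and Ascroft \cite{IA} stressed that the dynamics of an embedded system is governed by the fourth moments of the overlaps. They computed these moments for a full Gaussian $W$ and left the band case for future work.

For a band, the strength function does not answer the question. Let $b$ be the half-width of the band and $L$ the number of levels per unit energy, the unit being the spectral width of $W$. When $L\gg b$ the strength function is a semicircle. Its support, the energy shell, contains of order $L$ levels, far more than the band. The mean overlaps look the same whether each eigenvector fills the shell or occupies a small random part of it. Casati, Chirikov, Guarneri and Izrailev \cite{CCGI} argued, with numerical support, that the first happens when $b^2/L\gg1$ and the second when $b^2/L\ll1$. Diffusive spreading inside the shell was observed in \cite{CIK}.

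The rigorous results that we know of fall into two groups. When $W$ is of mean-field type, eigenvector profiles and eigenstate thermalization are well understood \cite{Benigni,ERtype}, now for arbitrary $H_0$ \cite{CEH}. For one-dimensional band matrices without the increasing diagonal, delocalization on lengths below $b^2$ was proved in \cite{YY,ER} (see also \cite{GR}) and localization beyond that length in \cite{Drogin}. There are related results in higher dimensions and for Anderson models \cite{DYYY,BDH,Fu,AndersonFV}. The models of this second group are statistically homogeneous in space. Wigner's model is not. Every energy shell ends at two turning points, where the local density of states vanishes and the self-consistent equation loses its stability, and no choice of energy avoids them.

In this article we prove the ergodic side of the prediction of \cite{CCGI}, up to a power of $\log b$, for complex Gaussian $W$ and for most eigenvectors. We also find the diffusion that carries the system to equilibrium. We do not prove localization for $L\gg b^2$.

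The turning points are never analysed. We eliminate the ends of the shell by a Schur complement, a device used for band matrices in \cite{BEYY}, and keep only a weak bound on the resulting boundary term. We show that the Dyson equation forgets such a term, by a local version of the stability analysis of \cite{AEK}. The interaction is then switched on along a characteristic flow \cite{vSW,DY,YY}, corrected here by a feedback term. Along the flow we control a conductance matrix relative to its own Dirichlet form. This exploits the Ward identity, as does the sum-zero property in \cite{YY}, but a matrix martingale inequality replaces the hierarchy of loop equations used there.

Section~\ref{sec:frame} gives the hypotheses, the results and the tools. Sections~\ref{sec:first} and \ref{sec:second} treat the first and second order statistics of the resolvent inside the shell. Section~\ref{sec:fourth} deduces the theorems.

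\section{Framework and results}\label{sec:frame}

\subsection{Hypotheses}

Let $(\phi_x)_{x\in\mathbb Z}$ be an orthonormal basis and $H_0\phi_x=\epsilon_x\phi_x$. The Hermitian matrix $W$ has independent centred Gaussian entries on and above the diagonal. They are real on the diagonal and circular complex above it, with
\[
\E|W_{xy}|^2=S_{xy}=\frac{\mathbf 1_{|x-y|\le b}}{2b+1}.
\]
We put $\ell=\log b$ and let $b\to\infty$ with
\begin{equation}\label{range}
L/b\to\infty,\qquad L\le b^2/\ell^{32}.
\end{equation}
The bare levels follow a fixed smooth profile $e:\mathbb R\to\mathbb R$ with $e'>0$:
\begin{equation}\label{profile}
\max_{|x|\le n_0L}|\epsilon_x-e(x/L)|\to0\ \text{ for every } n_0,\qquad |\epsilon_x|\ge c|x|/L-C\ \text{ for all } x .
\end{equation}
Wigner's case is $\epsilon_x=x/L$. Hypotheses \eqref{range} and \eqref{profile} are in force throughout. Since $W(H_0-i)^{-1}$ is almost surely Hilbert--Schmidt, $H=H_0+W$ is self-adjoint with an orthonormal eigenbasis $\psi_i$ and discrete eigenvalues $\lambda_i$.

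Let $\rho(y)=\frac1{2\pi}\sqrt{(4-y^2)_+}$, with Stieltjes transform $m_{\rm sc}$. The shell profile and the microcanonical average at energy $E$ are
\[
w_E(u)=\pi\rho(E-e(u)),\qquad
\langle O\rangle_E=\frac{\sum_x\rho(E-\epsilon_x)O_{xx}}{\sum_x\rho(E-\epsilon_x)},
\]
with the convention $0/0=0$. On bounded energy intervals the functions $E\mapsto\langle O\rangle_E$, $\|O\|\le1$, are equicontinuous for large $b$.

\subsection{Main results}

A bounded interval contains of order $L$ eigenvalues, so the following sums are averages over eigenvectors.

\begin{theorem}[Ergodicity]\label{thm:erg}
Let $J$ be a bounded interval.

(a) With the supremum taken over deterministic operators,
\[
\boxed{\ \lim_{\zeta\to0}\ \limsup_{b\to\infty}\ \sup_{\|O\|\le1}\ \frac1L\,\E\sum_{\lambda_i\in J}\ \sum_{j:\,|\lambda_j-\lambda_i|\le\zeta b^2/L^2}\big|\langle\psi_i|O|\psi_j\rangle-\delta_{ij}\langle O\rangle_{\lambda_i}\big|^2=0.\ }
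\]

(b) Writing $\psi_i(x)=\langle\phi_x|\psi_i\rangle$,
\[
\frac1L\,\E\sum_{\lambda_i\in J}\sum_x|\psi_i(x)|^2\,\mathbf 1\{|\psi_i(x)|^2>\ell^{33}/L\}\to0 .
\]
\end{theorem}

The terms $i=j$ in (a) say that most eigenvectors, taken one by one, have the microcanonical profile. Part (b) says that they occupy at least of order $L/\ell^{33}$ bare states.

On the shell $\{u:|E-e(u)|<2\}$ consider
\[
\mathcal A_E=\frac1{3w_E}\,\frac{d}{du}\,w_E^2\,\frac{d}{du}.
\]
Precisely, $-\mathcal A_E$ is the self-adjoint operator in $L^2(w_E\,du)$ associated with the form $\frac13\int w_E^2\,\Phi'^2$ on its maximal domain.

\begin{theorem}[Diffusion]\label{thm:diff}
For continuous compactly supported $F_1,F_2$, fixed $s\ge0$ and $t=sL^2/b^2$,
\[
\boxed{\ \frac1L\sum_{n,m}F_1\Big(\frac nL\Big)F_2\Big(\frac mL\Big)\,\E\big|\langle\phi_m|e^{-iHt}|\phi_n\rangle\big|^2\ \longrightarrow\ \frac1\pi\int dE\int F_1\,\big(e^{s\mathcal A_E}F_2\big)\,w_E\,du.\ }
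\]
\end{theorem}

The left side is the Fourier transform of the fourth moments considered in \cite{IA}. In words, the system draws its total energy from the semicircle and then diffuses in the corresponding shell.

\begin{corollary}[Thermalization]\label{cor:therm}
Let $Tb^2/L^2\to\infty$, with $T=\infty$ allowed. For every $n_0$, uniformly in $\|O\|\le1$,
\[
\frac1L\sum_{|n|\le n_0L}\E\,\Big|\frac1T\int_0^T\langle\phi_n|e^{iHt}Oe^{-iHt}|\phi_n\rangle\,dt-\int\rho(E-\epsilon_n)\langle O\rangle_E\,dE\Big|^2\to0 .
\]
\end{corollary}

For example, let $H_0=H_s+H_e$ describe a finite system with levels $E_a$ and an environment with level density $Ln_e$, and assume \eqref{profile} for the ordered product basis. The microcanonical population of level $a$ is then asymptotically proportional to $(\rho*n_e)(E-E_a)$, and Corollary~\ref{cor:therm} gives an equilibrium state of the type proposed in \cite{IAB}. If $n_e(\epsilon)\propto e^{\beta\epsilon}$ on the energies involved, it is the Gibbs state at inverse temperature $\beta$.

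\subsection{Tools}

\subsubsection{The strength function}

Let $\sigma_x$ be the spectral measure of $H$ at $\phi_x$. The next lemma is Wigner's semicircle law for this model.

\begin{lemma}\label{lem:sc}
We have $\E\int(\lambda-\epsilon_x)^2d\sigma_x=1$. Uniformly in $|x|\le n_0L$, $\sigma_x(\epsilon_x+\cdot)$ converges weakly in probability to $\rho$.
\end{lemma}

\begin{proof}
The $k$-th moment is $((H-\epsilon_x)^k)_{xx}$. It involves only sites $y$ within distance $kb$ of $x$, where $\epsilon_y-\epsilon_x=o(1)$. By Wick's theorem its mean is the number of non-crossing pairings of $k$ points plus $o(1)$, and its variance is $O(1/b)$. For $k=2$ the mean is $\sum_yS_{xy}=1$.
\end{proof}

If $|\chi(\lambda)|\le C/(1+\lambda^2)$, Chebyshev's inequality gives $\E\int|\chi|d\sigma_x\le C/(1+\epsilon_x^2)$. So the sites $|x|>n_0L$ contribute only $O(L/n_0)$ to $\E\Tr\chi(H)$.

\subsubsection{Two quoted estimates}

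\emph{Wegner estimate} \cite{PSSS}. Add to any fixed Hermitian matrix of size $n$ a block diagonal matrix with independent GUE blocks, a block of size $n_j$ having entry variance $1/n_j$. The mean number of eigenvalues in an interval $J$ is then at most $Cn|J|$, with $C$ absolute.

\emph{Matrix martingale inequality} \cite{Tropp,BGM}. Let $Y$ be a continuous $n\times n$ matrix martingale with $Y_0=0$. Suppose that $\|dY\,dY^*\|$ and $\|dY^*dY\|$ are at most $r(s)\,ds$, with $r$ deterministic. Then
\begin{equation}\label{freedman}
\mathbb P\Big(\sup_{s\le t}\|Y_s\|\ge a\Big)\le2n\exp\Big(-a^2\Big/2\!\int_0^tr\Big).
\end{equation}

\subsubsection{Notation and Dirichlet forms}

Vectors are identified with diagonal matrices. Where confusion is possible, $S[v]$ denotes the matrix $S$ applied to the vector $v$. We write $(f,g)=\sum f_xg_x$, and $\|f\|_q^2=\sum q_x|f_x|^2$ for a positive weight $q$. If $\sK$ has nonnegative entries and both its row sums and its column sums equal $q$, then $\Lambda=q-\sK$ satisfies, for real $f$,
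\begin{equation}\label{jensen}
(f,\Lambda f)=\tfrac12\sum_{x,y}\sK_{xy}(f_x-f_y)^2,\qquad
\|\Lambda f\|_{1/q}^2,\ \|\Lambda^Tf\|_{1/q}^2\ \le\ 2(f,\Lambda f).
\end{equation}

\section{First order statistics of the resolvent inside the shell}\label{sec:first}

\subsection{The reduced problem}

Fix $\kappa\in(0,\frac12)$ and $K\ge1$. For $E_0$ in a bounded set, let
\[
\mathcal I=\{u:|e(u)-E_0|\le2-2\kappa\},\qquad I=\{x:x/L\in\mathcal I\}.
\]
Let $B_-$ and $B_+$ be the first and last $b$ sites of $I$, and $I^\circ$ the remaining sites. We call
\[
A=H_0|_I+V_-+V_+
\]
\emph{admissible} if each $V_\pm$ is Hermitian, is supported in $B_\pm\times B_\pm$, and has at most $b/16$ eigenvalues of modulus greater than $K$. In this section and the next we study $A+W|_I$, with $A$ deterministic and admissible, at $z=E+i\eta$, where
\begin{equation}\label{R}
|E-E_0|\le\kappa,\qquad\eta\to0,\qquad R:=\frac L{b^2}+\frac1{\eta L}=O(\ell^{-32}).
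\end{equation}
Here $S$ is restricted to $I$ and $b$ is large. Constants $c,C$ may depend on $\kappa$ and $K$, and all estimates are uniform in $E$ and $A$. The constants of the present section do not depend on $\eta$.

Cut $I$ into \emph{cells}: intervals of length between $b/8$ and $b/4$, such that $B_\pm$ are unions of cells. The restriction $S_0$ of $S$ to pairs in a common cell is positive semidefinite.

\subsection{The mean Green functions forget the boundary}

The Dyson equation $M=(A-z-S[m])^{-1}$, $m_x=M_{xx}$, has a unique solution with $\Im M>0$ \cite{HRS}. This solution is diagonal apart from its blocks on $B_\pm$. With $v=\Im m$ and $\Gamma=S[v]$,
\begin{equation}\label{ward}
\Im M=M(\eta+\Gamma)M^*=M^*(\eta+\Gamma)M.
\end{equation}
Let $\bar v_B$ be the mean of $v$ over a cell $B$.

\begin{lemma}\label{lem:dyson}
We have $\|M\|\le C$, $c\le\Gamma\le C$, $\bar v_B\ge c$ for every cell, and $v\ge c$ on $I^\circ$. Moreover $\sum_{x\in I}|v_x-w_E(x/L)|=o(L)$.
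\end{lemma}

\begin{proof}
\emph{A priori bounds.} For $x\in B$, Eq.~\eqref{ward} gives $v_x\ge|m_x|^2(2b+1)^{-1}\sum_Bv$. Summing over $B$ yields $\sum_B|m_x|^2\le2b+1$, so $S[|m|]\le C$. On $I^\circ$ it follows that $|m_x|\ge c$ and $v_x\ge|m_x|^2\Gamma_x\ge c\Gamma_x$. On $B_\pm$, all but $b/16$ singular values of $M$ are at least $c$. Hence $\|M1_B\|_\HS^2\ge cb$ and $\|1_BM\|_\HS^2\ge cb$ for each cell $B\subset B_\pm$.

\emph{Harnack inequality.} We claim that $\bar v_B\ge c\bar v_{B'}$ for adjacent cells. Note that $\Gamma\ge c\bar v_{B'}$ on $B$, which settles the case $B\subset I^\circ$. Let $B\subset B_-$, and let $\bar v$ be the mean of $v$ over $B_-$. Since $\Gamma\ge c\bar v$ on $B_-$, Eq.~\eqref{ward} gives
\[
\sum_Bv\ge c\bar v\|1_BM\|_\HS^2,\qquad b\bar v\ge c\bar v_{B'}\|M1_B\|_\HS^2 .
\]
These prove the claim, and $B_+$ is treated in the same way. In particular $v_y\ge c\Gamma_x$ when $x,y$ lie in the same cell of $I^\circ$.

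\emph{Coercivity.} Let $\hat m_x=m_{\rm sc}(E-e(x/L)+i0)$, so that $|\hat m_x|=1$ and $\Im\hat m_x=w_E(x/L)\ge c$. The difference $d=m-\hat m$ satisfies
\begin{equation}\label{diffeq}
d=m\hat m\,(S[d]+r)\ \text{ on } I^\circ,\qquad\|r\|_\infty=o(1).
\end{equation}
Write $a=\sqrt{m\hat m}=|a|e^{i\theta}$ with $\theta\in[c,\pi-c]$, and let $F=|a|S|a|$ on $I^\circ$. On $I^\circ$ we have
\[
S[\sqrt v]\le\sqrt\Gamma\le\sqrt v/|a|^2,\qquad S_0[\sqrt v]\ge c\sqrt\Gamma .
\]
The Schur test with the vector $\sqrt v/|a|$ gives $\|F\|\le1$ and $\||a|(S-S_0)|a|\|\le1-c$. Since $S_0$ is positive semidefinite, $-1+c\le F\le1$. The Hermitian part of $aSa$ is therefore
\[
\cos\theta\,F\cos\theta-\sin\theta\,F\sin\theta\ \le\ 1-c .
\]

\emph{Localization.} Take an interval $I'\subset I^\circ$ of length $n\ge b$, and the tent function $\chi$ of height one on it. By \eqref{diffeq}, $g=\chi d/a$ satisfies
\[
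g-aSag=a\,(\chi S[d]-S[\chi d]+\chi r).
\]
The bracket is bounded by $Cb/n+o(1)$, and $\sum_{I'}|a|^2\le Cn$. Pairing with $\bar g$ gives $\|g\|_2\le C\sqrt n\,(b/n+o(1))$. Therefore
\[
\sum\chi|d|\le Cb+o(n).
\]
Take $n=C_1b$ with $C_1$ a large constant. Then every such interval meets a cell with $\bar v_B\ge c$, and the Harnack inequality extends this bound to all cells. Thus $\Gamma\ge c$, $\|M\|\le1/\min\Gamma\le C$, and $v\ge c$ on $I^\circ$. Finally take $I'=I^\circ$. Since $d$ is bounded, $\sum\chi|d|=o(L)$ implies $\sum_I|d|=o(L)$.
\end{proof}

\subsection{The golden rule network}

Define
\[
\sC_{xy}=v_xS_{xy}v_y,\qquad\nu=v\Gamma,\qquad\sS=\nu^{-1}\sC,\qquad\cL=\nu-\sC .
\]
Put $\cL(f)=\frac12\sum\sC_{xy}|f_x-f_y|^2$ and $\mathcal E(f)=\cL(f)+\eta\|f\|_\nu^2$. The Markov matrix $\sS$ is self-adjoint in $\ell^2(\nu)$. Lemma~\ref{lem:dyson} and the splitting $S=S_0+(S-S_0)$ give
\begin{equation}\label{aper}
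-1+c\le\sS\le1,\qquad\sC_{xy}\le C\nu_x\nu_y/b .
\end{equation}
Let $\bar f_B$ be the $v$-weighted mean of $f$ over $B$. Keeping only pairs in equal or adjacent cells, we obtain
\begin{equation}\label{locP}
\sum_B\sum_{x\in B}v_x|f_x-\bar f_B|^2+b\sum_{B\sim B'}|\bar f_B-\bar f_{B'}|^2\le C\cL(f).
\end{equation}
There are of order $L/b$ cells, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{globP}
\min_{a\in\mathbb C}\|f-a\|_\nu^2\le C(L/b)^2\cL(f),\qquad\|\sS f\|_\infty^2\le CR\,\mathcal E(f).
\end{equation}

For $t\in[0,1]$ set $\tau_t=1-t+\eta$ and $\mu_t=\eta v+(1-t)\nu$. Then $\mu_t$ is comparable to $\tau_t\nu$. We measure real test functions by the Hilbert norm
\[
\tn f_t^2=\min_{f=f'+f''}\big(\tau_t\|f'\|_\nu^2+\mathcal E(f'')\big)=(f,\mathsf Q_t^{-1}f),\qquad
\mathsf Q_t=(\tau_t\nu)^{-1}+(\cL+\eta\nu)^{-1}.
\]
Since $\cL\le2\nu$,
\begin{equation}\label{norms}
\tau_t\cL(f)+\eta\|f\|_\nu^2\le C\tn f_t^2\le C\|f\|_{\mu_t}^2 .
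\end{equation}
The spectral theorem gives $(\cL+\eta\nu)^{-1}\le2\nu^{-1}+\sS(\cL+\eta\nu)^{-1}\sS^T$. By \eqref{globP}, the last matrix has diagonal entries at most $CR$. Hence there are vectors $\chi^k$ with
\begin{equation}\label{frame}
\mathsf Q_t\le C\mu_t^{-1}+\sum_k\chi^k\otimes\chi^k,\qquad\max_x\sum_k(\chi^k_x)^2\le CR .
\end{equation}

\subsection{The deterministic propagators}

Set $(T_0)_{xy}=|M_{xy}|^2/(v_xv_y)$ and $(T_0^+)_{xy}=M_{xy}M_{yx}/(v_xv_y)$. Define
\[
\Theta_t=(1-tT_0\sC)^{-1}T_0,\qquad\Theta_t^+=(1-tT_0^+\sC)^{-1}T_0^+,\qquad\bar\Lambda_t=\mu_t-\mu_t\Theta_t\mu_t .
\]
Both propagators solve $\dot\Theta=\Theta\sC\Theta$. By \eqref{ward}, $T_0[\mu_0]=T_0^T[\mu_0]=1$. It follows that $\Theta_t$ has nonnegative entries and $\Theta_t[\mu_t]=\Theta_t^T[\mu_t]=1$. Every statement below about $T_0$, $\Theta$ or $\bar\Lambda$ also holds for the transposes, with the same proof.

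\begin{lemma}\label{lem:stab}
$\|\nu^{1/2}\Theta_t^+\nu^{1/2}\|\le C$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
All norms are those of $\ell^2(\nu)$. Since $|T_0^+|\le(T_0+T_0^T)/2$ entrywise, $T_0^+\nu$ is a contraction. Suppose that $\varphi-tT_0^+\nu\,\sS\varphi=r$. Then $\|\varphi\|^2-\|\sS\varphi\|^2\le2\|r\|\|\varphi\|$, so $\cL(\varphi)\le C\|r\|\|\varphi\|$ by \eqref{aper}.

On $I^\circ$, $T_0^+\nu$ is multiplication by a number of argument $2\arg m_x\in[c,2\pi-c]$. Thus $\|\varphi1_{I^\circ}\|\le C\|r\|+C\|\varphi-\sS\varphi\|$, where $\|\varphi-\sS\varphi\|^2\le2\cL(\varphi)$. By \eqref{locP}, $\|\varphi\|^2\le C\|\varphi1_{I^\circ}\|^2+C\cL(\varphi)$. Together these give $\|\varphi\|\le C\|r\|$.
\end{proof}

\begin{lemma}\label{lem:prop}
Let $g$ be real and $\varphi=\Theta_t\mu_tg$. Define $g_s$ by $\mu_sg_s=\mu_tg+(t-s)\sC\varphi$. Then
\begin{equation}\label{adjoint}
\dot g_s=\mu_s^{-1}\cL g_s+\mu_s^{-1}\sC\mu_s^{-1}\bar\Lambda_sg_s ,
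\end{equation}
and whenever $\tau_s\ge\tau_t/2$,
\[
\mathcal E(\varphi)+(g,\bar\Lambda_tg)+\tn{g_s}_s^2\le C\tn g_t^2 .
\]
\end{lemma}

\begin{proof}
We have $\varphi=T_0(\mu_tg+t\sC\varphi)=T_0(\mu_sg_s+s\sC\varphi)$, so $\varphi=\Theta_s\mu_sg_s$. Therefore
\begin{equation}\label{current}
j_s:=\bar\Lambda_sg_s=\mu_s(g_s-\varphi)=j_t-(t-s)\cL\varphi ,
\end{equation}
and \eqref{adjoint} follows by differentiating $\mu_sg_s$. Put $X^2=\|j_t\|_{1/\mu_t}^2+\cL(\varphi)$. By \eqref{current}, $\|j_s\|_{1/\mu_s}\le CX$ and $\tn{g_s}_s^2\le\mathcal E(\varphi)+CX^2$. Also $\|\varphi\|_\nu\le C\|g\|_\nu$. In view of \eqref{norms}, it suffices to bound $X^2$ and $(g,j_t)$.

Since $\mu_0=\mu_t+t\nu$, the Cauchy--Schwarz inequality and \eqref{aper} give
\[
\|j_0\|_{1/\mu_0}^2\le\|j_t\|_{1/\mu_t}^2+t\|\cL\varphi\|_{1/\nu}^2\le\|j_t\|_{1/\mu_t}^2+(2-c)t\cL(\varphi).
\]
By \eqref{jensen}, $(\varphi,j_0)=(g_0,j_0)-\|j_0\|_{1/\mu_0}^2\ge-\frac12\|j_0\|_{1/\mu_0}^2$. Hence
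\[
(g,j_t)=\|j_t\|_{1/\mu_t}^2+(\varphi,j_0)+t\cL(\varphi)\ \ge\ \tfrac12\|j_t\|_{1/\mu_t}^2+ct\cL(\varphi).
\]
For $t\le\frac12$, the identity $\varphi=g-\mu_t^{-1}j_t$ and \eqref{norms} also give $\cL(\varphi)\le C\tn g_t^2+C\|j_t\|_{1/\mu_t}^2$. In all cases $X^2\le C\tn g_t^2+C(g,j_t)$.

The matrix $\bar\Lambda_0$ consists of two blocks, on $B_\pm$. Each block annihilates constants from both sides. So \eqref{locP} gives
\[
|(f,j_0)|=|(f,\bar\Lambda_0g_0)|\le C\cL(f)^{1/2}\cL(g_0)^{1/2}\le C\cL(f)^{1/2}X .
\]
Split $g=g'+g''$ optimally, and use $j_t=j_0+t\cL\varphi$ in the pairing with $g''$. This gives $(g,j_t)\le C\tn g_tX$, and the lemma follows.
\end{proof}

We record three kernel bounds:
\begin{equation}\label{kernels}
\|\Theta_t\sC\delta_x\|_{\mu_t}\le C\sqrt R\,\nu_x,\qquad
\|\sS T_0\delta_x\|_\nu^2\le CR,\qquad(T_0\sC T_0)_{xy}\le CR .
\end{equation}
The first is dual to $\|\sS\Theta_t^T\mu_tg\|_\infty\le C\sqrt R\|g\|_{\mu_t}$, which follows from \eqref{globP} and Lemma~\ref{lem:prop}. The other two follow from \eqref{aper}, since $1/b\le R$.

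\subsection{The classical limit}

Write $\bar\sK(f)=(f,\mu_1\Theta_1\mu_1f)$ and $w=w_E$.

\begin{lemma}\label{lem:class}
Let $\eta=\zeta b^2/L^2$ with $\zeta$ fixed.

(a) If $\|f\|_\infty\le2$, then $|\bar\sK(f)|\le\eta\,(2|(v,f)|+C\sqrt\zeta\,L)$.

(b) If $f_x=F(x/L)$ with $F$ smooth, then $\bar\sK(f)/(\eta L)\to\int_{\mathcal I}F\Phi w\,du$, where $\Phi$ solves $\zeta w(\Phi-F)=\frac16(w^2\Phi')'$ on $\mathcal I$ with Neumann conditions.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:prop} with $t=1$ and $g=f$. Then $\bar\sK(f)=\eta(vf,\varphi)$ and $\cL(\varphi)\le C\eta L$. Both $\varphi$ and $g_0$ are averages of $f$, so they are bounded by $\|f\|_\infty$. By \eqref{globP}, $\varphi$ is within $C\sqrt{\zeta L}$ of its mean in $\ell^2(\nu)$. This proves (a).

For (b), pair the identity $\eta v(f-\varphi)=\bar\Lambda_0g_0+\cL\varphi$ with $\varphi^*_x=\Phi(x/L)$. By the Neumann condition, $\varphi^*$ varies by $O(b^2/L^2)$ within distance $2b$ of either end. So the term with $\bar\Lambda_0$, and all edges of $\cL$ that meet $B_\pm$, contribute $O(b^3/L^2)=o(\eta L)$. On the other edges $v\ge c$, and replacing $v$ by $w$ costs at most
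\[
C\frac bL\,\|v-w\|_2\,\cL(\varphi)^{1/2}=o(\eta L).
\]
On $I^\circ$, Taylor's formula gives
\[
\sum_yS_{xy}w_xw_y(\varphi_x^*-\varphi_y^*)=-\frac{b^2}{6L^2}(w^2\Phi')'+o(\eta)=\eta w_x(f_x-\varphi_x^*)+o(\eta).
\]
Thus $(v\varphi^*,f-\varphi)=(w\varphi,f-\varphi^*)+o(L)$, that is, $(vf,\varphi)=(wf,\varphi^*)+o(L)$.
\end{proof}

\section{Second order statistics of the resolvent inside the shell}\label{sec:second}

\begin{proposition}\label{prop:main}
Let $A$ be admissible, assume \eqref{R}, and set $\cG_I=\eta(A+W|_I-z)^{-1}$. With probability at least $1-b^{-5}$, we have $\max_x\Im(\cG_I)_{xx}\le C\eta$ and, for all real $f$ with $\|f\|_\infty\le2$,
\[
\Tr f\cG_If\cG_I^*=\bar\sK(f)+o(\eta L),\qquad\Tr f\cG_If\cG_I=o(\eta L).
\]
\end{proposition}

The proof occupies this section.

\subsection{A flow with feedback}

Multiply $A$, $W|_I$ and $z$ on both sides by $v^{1/2}$, and $M$ on both sides by $v^{-1/2}$, keeping the names $A,W,M,m$. The variance profile becomes $\sC$, the spectral parameter becomes $zv$, and $\Im m=1$.

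Let $W_t$ be the Hermitian Brownian motion with $W_0=0$ and $W_1=W$. The deterministic characteristic $\bar Z_t=zv+(1-t)\sC[m]$ has $\Im\bar Z_t=\mu_t$. We follow instead a random diagonal matrix $Z_t$:
\[
G=(A+W_t-Z_t)^{-1},\qquad\gamma_x=G_{xx},\qquad\dot Z=-\sC[\gamma]+p,\qquad Z_0=\bar Z_0 .
\]
The control $p$ is chosen below. Then $G_0=M$, and It\^o's formula gives
\begin{equation}\label{ito}
dG=dN+GpG\,dt,\qquad dN=-G\,dW\,G .
\end{equation}
Set $T_{xy}=|G_{xy}|^2$, $T'_{xy}=|G_{xy}-M_{xy}|^2$ and $T^+_{xy}=G_{xy}G_{yx}$. The vector $\mathsf d=Z-zv-(1-t)\sC[\gamma]$ measures by how much the flow is about to miss $zv$. It obeys
\begin{equation}\label{dev}
d\mathsf d=(1-(1-t)\sC T^+)[p]\,dt-(1-t)\,\sC[d\mathsf n],\qquad\mathsf n_x=N_{xx},\quad\mathsf d_0=0 .
\end{equation}
By Lemma~\ref{lem:stab} there is a constant $t_*<1$ with $(1-t_*)\|\nu^{1/2}\Theta_t^+\nu^{1/2}\|\le\frac14$ for all $t$. We take
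\[
p=0\quad(t<t_*),\qquad p=-\frac2{\tau_t}\,(1-(1-t)\sC T^+)^{-1}[\mathsf d]\quad(t\ge t_*).
\]

Let $\xi=\Im Z$, $h=\Im\gamma$, $q=\xi h$ and $\tG=\xi^{1/2}G\xi^{1/2}$. Then $\tG$ is the resolvent of a Hermitian matrix at the point $i$. Consequently $U=1+2i\tG$ is unitary, and
\[
\|\tG\|\le1,\qquad\tG\tG^*=\tG^*\tG=\Im\tG,\qquad U^*\tG=\tG U^*=\tG^* .
\]
The matrix $\sK=\xi T\xi$ has row and column sums $q$. We call $\Lambda=q-\sK$ the conductance matrix, since it is the Landauer--B\"uttiker matrix of $U$ up to a factor. It satisfies $(f,\Lambda f)=\frac12\|[f,\tG]\|_\HS^2$.

Put $\varepsilon=\ell^{-9}$ and $\omega=\ell^{-13}$. We stop the flow as soon as one of the following bounds is saturated.
\begin{itemize}
\item[(B1)] $\|\gamma-m\|_\infty\le\varepsilon$, and $|Z-\bar Z|\le\varepsilon\mu$ entrywise.
\item[(B2)] Every row and every column of $T'$ has norm at most $\omega$ in $\ell^2(\mu_t)$.
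\item[(B3)] $|(f,(\Lambda-\bar\Lambda)g)|\le\ell^{-3}\tn f_t\tn g_t$ for all real $f,g$.
\item[(B4)] $\|\nu^{1/2}(T^+-\Theta^+)\nu^{1/2}\|\le\ell^{-3}/\tau_t$.
\end{itemize}
The left sides are continuous in $t$ and vanish at $t=0$. We shall show that, outside an event of probability $b^{-5}$, each bound improves by a factor $C/\ell$ up to the stopping time. The flow then reaches $t=1$. All processes below are stopped, and we use $\int_0^1dt/\tau_t\le C\ell$.

\subsection{The control and the individual Green functions}

\subsubsection{Size of the control}

For $t\ge t_*$ let $\mathsf B=(1-t)\sS T^+\nu$. By (B4) its norm on $\ell^2(\nu)$ is at most $\frac12$. Its norm on $\ell^\infty$ is at most $1+C\varepsilon$, because $|T^+|\le(T+T^T)/2$ and $T[\xi]=T^T[\xi]=h$. By \eqref{aper}, $\sS$ is bounded from $\ell^2(\nu)$ to $\ell^\infty$. Hence
\[
\|(1-\mathsf B)^{-1}\|_{\infty\to\infty}\le\sum_{k\ge0}\min\big((1+C\varepsilon)^k,\ C\sqrt L\,2^{-k}\big)\le C\ell .
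\]
So the equation for $Z$ has a unique adapted solution up to the stopping time, and by (B1)
\begin{equation}\label{control}
\|p/\nu\|_\infty\le C\ell\,\|\mathsf d/\mu\|_\infty\le C\ell\varepsilon .
\end{equation}
In particular $\tilde p=p/\xi$ satisfies $\|\tilde p\|_\infty\le C\ell\varepsilon/\tau$.

\subsubsection{Improvement of (B2)}

The quadratic variation of $N_{xy}$ has rate $(T\sC T)_{xy}$, which is at most $C/(b\eta^2)$ by \eqref{aper}. Apply the exponential martingale inequality to dyadic ranges of the quadratic variation. Outside an event of probability $b^{-6}$ we get, for all $x,y,t$,
\begin{equation}\label{entries}
|N_{xy}(t)|^2\le C\ell\Big(\int_0^t(T\sC T)_{xy}\,ds+b^{-10}\Big).
\end{equation}
Since $T\le2T_0+2T'$, Eq.~\eqref{kernels} and (B2) give
\begin{equation}\label{smoothed}
\|\sS T\delta_y\|_\mu+\|\sS T^T\delta_y\|_\mu\le C\omega,\qquad(T\sC T)_{xy}\le C\omega^2/\tau .
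\end{equation}
By (B1), (B3) and \eqref{norms}, $(T-\Theta)\mu$ has norm at most $C\ell^{-3}$ on $\ell^2(\mu)$. Also $\sum_x\nu_xT_{xy}\le C/\tau$. With \eqref{kernels} we obtain
\[
\|T\sC T\delta_y\|_\mu\le\|\Theta\sC T\delta_y\|_\mu+\|(T-\Theta)\nu\,\sS T\delta_y\|_\mu\le C(\sqrt R+\ell^{-3}\omega)/\tau .
\]
A column of $GpG$ has norm at most $C\|\tilde p\|_\infty$ both in $\ell^\infty$ and in $\ell^2(\mu)$, and so in $\ell^4(\mu)$. Its time integral therefore has norm at most $C\ell^2\varepsilon$ in $\ell^4(\mu_t)$, because $\mu$ decreases in time. Inserting these bounds in \eqref{ito} and \eqref{entries} gives
\[
\|T'\delta_y\|_{\mu_t}\le C\ell^2(\sqrt R+\ell^{-3}\omega)+C\ell^4\varepsilon^2\le C\omega/\ell .
\]
Rows are treated in the same way.

\subsubsection{Improvement of (B1)}

By \eqref{entries} and \eqref{smoothed}, $\|\mathsf n\|_\infty\le C\ell\omega$. With our choice of $p$, the solution of \eqref{dev} is
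\[
\mathsf d_t=-\int_0^t(1-s)\,\frac{\tau_{t\vee t_*}^2}{\tau_{s\vee t_*}^2}\ \sC[d\mathsf n_s].
\]
The deterministic factor has supremum and total variation at most $C\tau_t$. Integration by parts gives $|\mathsf d|\le C\ell\omega\mu$, and then \eqref{control} gives $|p|\le C\ell^2\omega\nu$. Since $d\gamma=d\mathsf n+T^+[p]\,dt$, we conclude that
\[
\|\gamma-m\|_\infty\le C\ell^3\omega=C\varepsilon/\ell,\qquad
|Z-\bar Z|=|\mathsf d+(1-t)\sC[\gamma-m]|\le C\varepsilon\mu/\ell .
\]

\subsection{The conductance matrix}

\subsubsection{An exact equation}

Let $\tilde\sC=\xi^{-1}\sC\xi^{-1}$ and $d\tilde W=\xi^{-1/2}dW\xi^{-1/2}$. Let $\cL_h$ be the Laplacian with conductances $h_x\sC_{xy}h_y$. We claim that
\begin{equation}\label{riccati}
\boxed{\ d\Lambda=\big(\cL_h-\cL_hq^{-1}\Lambda-\Lambda q^{-1}\cL_h-\Lambda\tilde\sC\Lambda+\mathcal R\big)\,dt+d\mathcal N,\ }
\end{equation}
where, for real $f$ and $g$,
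\begin{align}
(f,\mathcal Rg)&=\Im\Tr\big([f,\tG]\,\tilde p\,[\tG,g]\,U^*\big),\label{rem}\\
(f,d\mathcal Ng)&=\tfrac i2\Tr\big(d\tilde W\,\tG\,[g,U^*fU-f]\,\tG^*\big)
=\tfrac i2\Tr\big(d\tilde W\,\tG^*[UgU^*-g,f]\,\tG\big).\label{noise}
\end{align}
Both error terms contain a commutator with each test function. This is what makes them small relative to the Dirichlet form.

To prove the claim, write $(f,\Lambda g)=\Im\Tr fg\tG-\Tr f\tG g\tG^*$. A variation $Y$ of $\tG$ changes this by $\Im\Tr fYgU^*$ to first order. The choice $Y=-\tG\,d\tilde W\tG$ gives \eqref{noise}, because $\tG=U\tG^*$ and $[f,g]=0$.

For $Y=\tG\tilde p\tG$, substitute $f\tG=\tG f+[f,\tG]$ and $\tG g=g\tG+[\tG,g]$. With $\theta=\Im\tilde p$, the four resulting terms are the forms of
\[
\theta q-\Lambda\theta-\theta\Lambda+\mathcal R .
\]
Next, $\dot\xi/\xi=\theta-\varkappa$ with $\varkappa=\sC[h]/\xi$. This contributes
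\[
-(\theta-\varkappa)q+(\theta-\varkappa)\Lambda+\Lambda(\theta-\varkappa).
\]
The It\^o correction is $-\sK\tilde\sC\sK$. The total drift is therefore $\varkappa q-\varkappa\Lambda-\Lambda\varkappa-\sK\tilde\sC\sK+\mathcal R$. Inserting $\sK=q-\Lambda$ and $\cL_h=\varkappa q-q\tilde\sC q$ gives \eqref{riccati}.

The same algebra shows that $\bar\Lambda$ solves \eqref{riccati} with $h=1$, $q=\xi=\mu$ and $\mathcal R=\mathcal N=0$.

\subsubsection{Size of the noise}

For a matrix $\Xi$, the martingale increment $\Tr(d\tilde W\,\Xi)$ has quadratic variation rate $\mathcal V(\Xi)=\sum\tilde\sC_{xy}|\Xi_{xy}|^2$.

\begin{lemma}\label{lem:noise}
Let $G_1,G_2\in\{\tG,\tG^*\}$, and let $g^k$ be real vectors with $\sum_kg^k\otimes g^k\le C\mathsf Q_t$. For every matrix $X$,
\[
\sum_k\mathcal V(G_1g^kXG_2)+\sum_k\mathcal V(G_2Xg^kG_1)\le C\omega\|X\|_\HS^2/\tau_t .
\]
\end{lemma}

\begin{proof}
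Taking adjoints reduces the second sum to the first. By \eqref{frame}, it suffices to treat the two families $\chi^k$ and $\xi_n^{-1/2}\delta_n$.

For the first family, $|(G_1\chi^kXG_2)_{xy}|^2\le q_x\|\chi^kXG_2\delta_y\|_2^2$, and $\sum_x\tilde\sC_{xy}q_x=\varkappa_y\le C/\tau$. The sum is thus at most $CR\|X\|_\HS^2/\tau$.

For the second family take $G_1=\tG$; the other case replaces $T$ by $T^T$. Put $\varpi^n=\sS T\delta_n$. Then $\sum_x\tilde\sC_{xy}|\tG_{xn}|^2/\xi_n\le C\varpi_y^n/\tau$, so the sum is at most
\[
\frac C\tau\sum_n(XG_2\varpi^nG_2^*X^*)_{nn}.
\]
Finally $\|G_2\varpi^nG_2^*\|\le\|G_2\varpi^n\|_\HS=\|\varpi^n\|_q\le C\omega$ by \eqref{smoothed}.
\end{proof}

\subsubsection{Improvement of (B3)}

Choose $O(\ell)$ times $t'$ so that every $t$ has some $t'\ge t$ with $\tau_{t'}\ge\tau_t/2$. Fix one of them, and let $\tn f_{t'}=\tn g_{t'}=1$. Propagate $g$ backwards by \eqref{adjoint}, and $f$ by the same equation with $\bar\Lambda^T$.

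Let $\Delta=\Lambda-\bar\Lambda$ and $\bar\sC=\mu^{-1}\sC\mu^{-1}$. The terms linear in $\Delta$ cancel in the drift of $(f_s,\Delta_sg_s)$. What remains is the value at $(f_s,g_s)$ of the form
\begin{multline}\label{errors}
-\Delta\bar\sC\Delta+(\cL_h-\cL)-(\cL_hq^{-1}-\cL\mu^{-1})\Lambda\\
-\Lambda(q^{-1}\cL_h-\mu^{-1}\cL)-\Lambda(\tilde\sC-\bar\sC)\Lambda+\mathcal R .
\end{multline}
By Lemma~\ref{lem:prop}, \eqref{jensen}, \eqref{norms} and (B3), both $k=f_s$ and $k=g_s$ satisfy
\[
\tau\cL(k)+(k,\Lambda k)+\|\Lambda k\|_{1/\mu}^2+\|\Lambda^Tk\|_{1/\mu}^2\le C,\qquad
\|\Delta k\|_{1/\mu}+\|\Delta^Tk\|_{1/\mu}\le C\ell^{-3}.
\]
The first term of \eqref{errors} is therefore $O(\ell^{-6}/\tau)$. The next four are $O(\varepsilon/\tau)$ by (B1). For instance, the third has modulus
\[
\Big|\sum_{x,y}\sC_{xy}(f_x-f_y)\Big(\frac{h_y}{\xi_x}-\frac1{\mu_x}\Big)(\Lambda g)_x\Big|\le C\varepsilon\,\cL(f)^{1/2}\|\mu^{-1}\Lambda g\|_\nu .
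\]
The last term is $O(\ell\varepsilon/\tau)$, by \eqref{rem} and the Cauchy--Schwarz inequality. The integrated drift is thus $O(\ell^{-5})$.

Now let $f$ and $g$ run through an orthonormal basis for $\tn\cdot_{t'}$. The integrals $\int(f_s,d\mathcal Ng_s)$ form a matrix martingale. By Lemma~\ref{lem:prop}, the propagated bases satisfy the hypothesis of Lemma~\ref{lem:noise} at time $s$. Apply that lemma to the first expression in \eqref{noise}, with $X=U^*f_sU-f_s$ and $f$ any unit vector. Here $\|X\|_\HS^2=8(f_s,\Lambda f_s)\le C$. This bounds one of the two rates in \eqref{freedman} by $C\omega/\tau$, and the second expression in \eqref{noise} bounds the other.

Outside an event of probability $b^{-6}$, all these martingales therefore have norm at most $C\ell\sqrt\omega$. So $|(f_t,\Delta_tg_t)|\le C\ell^{-5}$. By Lemma~\ref{lem:prop}, any test function at time $t$ extends forward to the corresponding $t'$ with at most $C$ times its norm. This improves (B3).

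\subsubsection{Improvement of (B4)}

It\^o's formula gives
\[
dT^+_{xy}=(T^+\sC T^+)_{xy}\,dt+G_{yx}\,dG_{xy}+G_{xy}\,dG_{yx}.
\]
Test the last two terms against $\xi f$ and $\xi g$, where $f,g$ are complex and $\|f\|_\xi=\|g\|_\xi=1$. We get $\Tr fYg\tG+\Tr f\tG gY$ with $Y=\tG(\tilde p\,dt-d\tilde W)\tG$.

The products of $f$ or $g$ with $\tG$ have bounded Hilbert--Schmidt norm. So the part containing $\tilde p$ is $O(\ell\varepsilon/\tau)$. Lemma~\ref{lem:noise} applies to the noise, with $X=\tG f$ or $f\tG$ and $g^n=\xi_n^{-1/2}\delta_n$. Since $\nu/\xi\le C/\tau$, the matrix $\nu^{1/2}T^+\nu^{1/2}$ has drift error $O(\ell\varepsilon/\tau^2)$ and martingale rates $O(\omega/\tau^3)$.

Let $a_t=\|\nu^{1/2}(T^+-\Theta^+)\nu^{1/2}\|$. Use Lemma~\ref{lem:stab}, (B4), and \eqref{freedman} at the times $t'$. Outside an event of probability $b^{-6}$,
\[
a_t\le C\int_0^ta_s\,ds+\frac C{\tau_t}\big(\ell^{-6}+\ell\varepsilon+\sqrt{\ell\omega}\big).
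\]
Gronwall's lemma gives $a_t\le C\ell^{-6}/\tau_t$.

\subsubsection{End of the proof of Proposition~\ref{prop:main}}

We have shown that (B1)--(B4) hold at $t=1$ with the required probability. By (B1) and (B3), $\Tr f\tG f\tG^*=\bar\sK(f)+o(\eta L)$. By (B4) and Lemma~\ref{lem:stab}, $|\Tr f\tG f\tG|\le C(\eta+\ell^{-3})\eta L$. Moreover $q\le C\eta$.

Since $|Z_1-zv|\le\varepsilon\eta v$, the resolvent identity gives $\cG_I=(1+D)\tG(1+D')$, with $D$ diagonal and $\|D\|,\|D'\|\le C\varepsilon$. So each row of $\cG_I$ has squared norm at most $C\eta$, and $\|\cG_I-\tG\|_\HS\le C\varepsilon\sqrt{\eta L}$. The proposition follows. \qed

\section{Fourth order moments of the overlaps}\label{sec:fourth}

\subsection{Eliminating the turning points}

Let $\eta$ satisfy \eqref{R}, and put $\cG=\eta(H-E-i\eta)^{-1}$. Cover a bounded interval $J'$ by $O(1/\kappa)$ intervals $[E_0-\kappa,E_0+\kappa)$, each with its own set $I$. Let $H_\pm$ be the restrictions of $H$ to the two half-lines outside $I$, and $Y_\pm$ the blocks of $W$ that connect them to $I$. For almost every $E$, the Schur complement formula gives
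\[
1_I\cG'1_I=\cG_I,\qquad\cG'=\eta(H-E-i\eta1_I)^{-1},
\]
with $V_\pm=-Y_\pm^*(H_\pm-E)^{-1}Y_\pm$. These boundary terms are independent of $W|_I$.

Call $E$ \emph{good} if $A$ is admissible and the conclusions of Proposition~\ref{prop:main} hold, and \emph{bad} otherwise. For a random function $X$ of $E$ write
\[
\mathcal M[X]=\limsup_{b\to\infty}\frac1{\eta L}\,\E\int_{J'}X\,dE .
\]

\begin{lemma}\label{lem:glue}
With $C_0$ independent of $\kappa$, $K$ and $\eta$,
\[
\mathcal M\big[\|\cG_I\|_\HS^2\big]\le C_0,\qquad
\mathcal M\big[\mathbf 1_{\rm bad}\|\cG_I\|_\HS^2\big]\le\frac{C_0}{\kappa K},\qquad
\mathcal M\big[\|\cG-\cG_I\|_\HS^2\big]\le C_0\kappa .
\]
\end{lemma}

\begin{proof}
The matrix $W|_I$ contains, as an independent summand, a fixed multiple of a block diagonal GUE matrix on the cells. By the Wegner estimate, the mean of $\|\cG_I\|_\HS^2=\Tr\Im\cG_I$ given $V_\pm$ is at most $C_0\eta L$. This proves the first bound.

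By the Birman--Schwinger principle, the numbers of eigenvalues of $V_\pm$ above $K$ and below $-K$ are, up to sign, the spectral shift functions for adding and subtracting $K^{-1}Y_\pm Y_\pm^*$ to $H_\pm$. By Krein's trace formula \cite{BY}, each has integral $K^{-1}\Tr Y_\pm^*Y_\pm$ over $E$. Since $\E\Tr Y_\pm^*Y_\pm\le b$, the inadmissible energies have mean measure at most $64/K$ for each $I$. The exceptional event of Proposition~\ref{prop:main} contributes at most $b^{-5}|I|=o(\eta L)$. This proves the second bound.

The resolvent identity gives $1_I\cG1_I-\cG_I=i1_I\cG'1_{I^c}\cG1_I$. Using $\|\cG\|\le1$ and $\cG'^*1_I\cG'=\Im\cG'$, we get
\[
\|\cG-\cG_I\|_\HS^2\le\Tr1_{I^c}\Im\cG'+2\Tr1_{I^c}\Im\cG .
\]
Each diagonal entry on the right is the boundary value of a nonnegative harmonic function of $E$ in the upper half-plane. Its integral over $[E_0-\kappa,E_0+\kappa]$ is at most $2\pi\kappa$ times its value at $z'=E_0+i\kappa$.

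At $z'$, the resolvent of $H-i\eta1_I$ differs from $(H-z')^{-1}$ by at most $\eta|I|/\kappa^2=o(L)$ in trace norm. Also $\Im(H-z'-i\eta)^{-1}\le2\Im(H-z')^{-1}$. By Lemma~\ref{lem:sc},
\[
\frac1L\,\E\Tr1_{I^c}\Im(H-z')^{-1}\to\int_{\mathcal I^c}\Im m_{\rm sc}(z'-e(u))\,du\le C_0\kappa .
\]
Each of the $O(1/\kappa)$ intervals thus contributes at most $C_0\kappa^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:erg}}

Let $J'$ be the unit neighbourhood of $J$. For part (a) take $\eta=\zeta b^2/L^2$, which satisfies \eqref{R} by \eqref{range}. We may assume that $O$ is self-adjoint, and we treat its diagonal and off-diagonal parts separately.

\emph{Diagonal part.} Put $f^E_x=O_{xx}-\langle O\rangle_E$. Since $\sum_x\rho(E-\epsilon_x)f_x^E=0$, Lemma~\ref{lem:dyson} gives $|(v,f^E)|\le(C_0\kappa+o(1))L$ at good energies. We have
\[
\|\cG_If\cG_I^*\|_\HS^2=\tfrac12\big(\Tr f\cG_If\cG_I^*-\Re\Tr f\cG_If\cG_I\big).
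\]
Proposition~\ref{prop:main} and Lemma~\ref{lem:class}(a) bound this at good energies. At bad energies it is at most $4\|\cG_I\|_\HS^2$. With Lemma~\ref{lem:glue} we obtain, uniformly in $O$,
\begin{equation}\label{final}
\mathcal M\big[\|\cG f^E\cG^*\|_\HS^2\big]\le C_{\kappa,K}\sqrt\zeta+C_0\Big(\kappa+\frac1{\kappa K}\Big).
\end{equation}
In the eigenbasis, the term $|\langle\psi_i|f^E|\psi_j\rangle|^2$ enters the norm on the left with weight at least $1/10$ whenever $|E-\lambda_i|\le\eta$ and $|\lambda_j-\lambda_i|\le\eta$. Replacing $\langle O\rangle_E$ by $\langle O\rangle_{\lambda_i}$ costs $o(1)$ per eigenvalue. So \eqref{final} bounds the diagonal contribution to (a), up to an absolute factor. Now let $\zeta\to0$, then $K\to\infty$, then $\kappa\to0$.

\emph{Off-diagonal part.} The law of $H$ is invariant under conjugation by diagonal phases. Averaging over independent uniform phases bounds the off-diagonal contribution by
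\[
\frac1L\sum_{x\ne y}|O_{xy}|^2\ \E\Big[\sigma_x(J)\sup_{\lambda\in J}\sigma_y([\lambda-\eta,\lambda+\eta])\Big].
\]
By Lemma~\ref{lem:sc}, the mean of the supremum tends to zero uniformly in $y$. Also $\sum_y|O_{xy}|^2\le1$, and the sites $|x|>n_0L$ contribute $O(1/n_0)$. So the expression tends to zero, which proves (a).

\emph{Part (b).} Take $\eta=\ell^{32}/L$. If $|\lambda_i-E|\le\eta$, then $\cG\psi_i=c_i\psi_i$ with $|c_i|^2\ge\frac12$, so
\[
\psi_i=c_i^{-1}\cG_I\psi_i+c_i^{-1}(\cG-\cG_I)\psi_i .
\]
At a good energy the first vector has entries $O(\sqrt\eta)$, which is negligible against $\sqrt{\ell\eta}$. The mass of $\psi_i$ on the sites where $|\psi_i(x)|^2>\ell\eta$ is then at most $8\|(\cG-\cG_I)\psi_i\|^2$. The sum of these masses over $i$ is at most $8\|\cG-\cG_I\|_\HS^2$. At a bad energy we use the fact that there are at most $2\|\cG\|_\HS^2$ such indices $i$. Integrate over $E$, apply Lemma~\ref{lem:glue}, and let $K\to\infty$, then $\kappa\to0$. \qed

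\subsection{Proof of Theorem~\ref{thm:diff}}

Since $H^T$ has the law of $H$, the mean transition probability is symmetric in $n$ and $m$. By polarization and approximation we may take $F_1=F_2=F$ real and smooth, with $|F|\le1$. Put $f_x=F(x/L)$. The left side of the theorem is the Fourier transform, at $s$, of the positive symmetric measure
\[
\beta_b=\frac1L\,\E\sum_{i,j}|\langle\psi_i|f|\psi_j\rangle|^2\,\delta_{(\lambda_i-\lambda_j)L^2/b^2}.
\]
Its mass tends to $\int F^2$. For $\eta=\zeta b^2/L^2$, a contour integration gives
\begin{equation}\label{laplace}
\int\frac{4\zeta^2}{\Omega^2+4\zeta^2}\,\beta_b(d\Omega)=\frac1{\pi\eta L}\int_{\mathbb R}\E\Tr f\cG f\cG^*\,dE .
\end{equation}
We have $|\Tr f\cG f\cG^*|\le\sum f_x^2\Im\cG_{xx}$. So by Lemma~\ref{lem:sc} the energies outside a large interval $J'$ contribute arbitrarily little.

On $J'$ apply Lemma~\ref{lem:glue}, Proposition~\ref{prop:main} and Lemma~\ref{lem:class}(b). Let $b\to\infty$ and then $K\to\infty$. Up to an error $O(\sqrt\kappa)$, the contribution of $J'$ becomes $\pi^{-1}$ times the integral over $E$ of
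\[
\int_{\mathcal I}F\Phi w=\int_{\mathcal I}F^2w-\min_\Psi\int_{\mathcal I}\Big(w(F-\Psi)^2+\frac{w^2\Psi'^2}{6\zeta}\Big).
\]
As $\kappa\to0$ the minimum converges to the minimum over the whole shell. One inequality follows by restriction, and the other by local weak compactness and lower semicontinuity. By dominated convergence, \eqref{laplace} therefore tends to
\[
\frac1\pi\int dE\,\Big\langle F,\frac{2\zeta}{2\zeta-\mathcal A_E}F\Big\rangle_{L^2(w_E)} .
\]
This is the same transform of the measure $\beta$ whose Fourier transform is $\pi^{-1}\int dE\,\langle F,e^{|s|\mathcal A_E}F\rangle_{L^2(w_E)}$. These transforms, for $\zeta>0$, determine a finite symmetric measure, so $\beta_b\to\beta$ vaguely. The mass of $\beta$ is $\int F^2$. Hence the convergence is weak, and the Fourier transforms converge. \qed

\subsection{Proof of Corollary~\ref{cor:therm}}

Let $\Xi$ be the time average of $e^{iHt}Oe^{-iHt}$ minus the operator $\langle O\rangle_H$. Its entries in the eigenbasis are bounded by
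\[
\big|\langle\psi_i|O|\psi_j\rangle-\delta_{ij}\langle O\rangle_{\lambda_i}\big|\,\min\Big(1,\frac2{T|\lambda_i-\lambda_j|}\Big).
\]
Let $\Pi_J$ be the spectral projection of $H$ on a bounded interval $J$. Splitting at $|\lambda_i-\lambda_j|=\zeta b^2/L^2$ and using Theorem~\ref{thm:erg}(a), we find $\E\|\Pi_J\Xi\|_\HS^2=o(L)$.

Now $|\Xi_{nn}|^2\le2\|\Pi_J\Xi\phi_n\|^2+8\sigma_n(J^c)$. For $J$ large, Lemma~\ref{lem:sc} makes the last term negligible, uniformly in $|n|\le n_0L$. The same lemma and equicontinuity give $\int\langle O\rangle_\lambda\,d\sigma_n-\int\rho(E-\epsilon_n)\langle O\rangle_E\,dE\to0$ in mean square. \qed

\section{Conclusion}

For complex Gaussian band interactions with $b\ll L\le b^2/(\log b)^{32}$, most eigenvectors of Wigner's Hamiltonian are ergodic in the energy shell. The bare energy relaxes by an explicit diffusion on the time scale $L^2/b^2$. The upper limit on $L$ says that this time is shorter than the Heisenberg time $L$, and it matches the threshold predicted in \cite{CCGI} up to the logarithm.

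Because the turning points enter only as a boundary condition, the method cannot exclude a vanishing fraction of exceptional eigenvectors. Real or non-Gaussian interactions, the weak coupling regime $L\lesssim b$, and localization inside the shell for $L\gg b^2$ are not treated here.

\end{document}
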